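# A short proof of asymptotic normality and the oracle property for profile quantile regression, with a corrected covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Lu, Tian, Lu and Yang (2019) stated that an iterated local linear quantile estimator in the varying coefficient partially nonlinear model is root-$n$ normal without undersmoothing, and that its adaptive LASSO version has the oracle property. We derive both results from one identity, obtained by subtracting the first-order conditions of the two steps of the algorithm. No expansion of the local fits is needed. We keep the original bandwidth range, initial accuracy and moment conditions, and minimize over a fixed set on which the parameter is identified. Two repairs to the statement are shown to be necessary. The covariance must use a density-weighted projection, which gives the printed formula when the error density at zero depends only on the index variable. A smoothness condition on that density is also needed: Lipschitz continuity near zero suffices, and continuity does not.

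**AMS 2000 subject classifications:** Primary 62G20; secondary 62G08, 62F35.

**Keywords and phrases:** Varying coefficient partially nonlinear model, Quantile regression, Orthogonal score, Oracle property.

## 1. INTRODUCTION

The varying coefficient partially nonlinear model of Li and Mei [10] is

$$Y=g(X,\beta_0)+Z^T\alpha(U)+\varepsilon. \tag{1}$$

Here $g$ is known, $\beta_0\in\mathbb R^p$ and the $\mathbb R^q$-valued function $\alpha$ are unknown, and $U$ is scalar. The dimensions are fixed. In the quantile version, the $\tau$-th quantile of $\varepsilon$ given $V=(X,Z,U)$ is zero. Yang et al. [14] estimate $\beta_0$ by alternating local linear fits of $\alpha$ with a global fit of $\beta_0$. Their main results are root-$n$ consistency, asymptotic normality and the oracle property [14, Theorems 2.2, 2.3 and 3.1].

Their argument expands each local fit, inserts the expansions into the global criterion, rearranges a triple sum and cancels two explicit bias terms. Root-$n$ consistency and the oracle property are then treated separately. This route needs local remainders that average to $o_p(n^{-1/2})$, whereas the convexity argument in [14] gives $o_p((nh)^{-1/2})$ at a fixed point, with $h$ the bandwidth. Kong and Xia [8] carry the route through for the analogous single-index algorithm, using a uniform Bahadur representation and a long chain of further lemmas. For linear $g$, Kai et al. [7] study a different kernel estimator that requires undersmoothing, and Wang et al. [12] use splines. The general theorems in [3, 11] leave stochastic equicontinuity in the nuisance function to be verified.

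In this paper we eliminate the local fits without expanding them. Each local fit satisfies an exact subgradient equation. Subtracting suitable multiples of these equations from the equation for $\beta$ makes the local errors enter with a factor $O_p(h)$. A crude bound on those errors then suffices, and their bias and noise are removed together. The local fits are treated as $n$ unrelated vectors, so no function class or U-statistic appears. The resulting identity gives the rate, the limit law and the oracle property. Apart from elementary probability, the only imported tools are Hoeffding's inequality and the central limit theorem.

The ingredients have precedents. The subtraction is Neyman's orthogonalization, and Belloni et al. [2] observed that the optimality conditions of a quantile regression can supply an orthogonal score. Density-weighted projections appear in [8, 9, 12]. The optimal subgradients are the centered regression rank scores of Gutenbrunner and Jurečková [5], which Chiang and Wu [4] recently used to profile out panel intercepts. Combining an exponential bound with a grid and monotonicity goes back to Bahadur [1]. The final contraction argument is that of Xia and Härdle [13], also used in [8, 14]. Our contribution is to combine these ideas, one kernel window at a time, into a short and complete proof.

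The theorems of [14] cannot be proved exactly as printed. Their covariance can be wrong when the error density depends on $(X,Z)$, and their conditions impose no smoothness on that density. We correct the covariance, add the smoothness condition (C7), and give a counterexample for each point. We also make explicit that the bandwidth has an exact order, that the support of $U$ is an interval, that the matrix to be inverted is nonsingular, and where $\beta$ is minimized. The results of [14] on estimating $\alpha$ are neither used nor reproved.

Section 2 describes the estimator and states its properties. Section 3 treats variable selection, Section 4 gives the counterexamples, and Section 5 concludes. The conditions and proofs are in the Appendix.

## 2. THE PROFILE QUANTILE ESTIMATOR

### 2.1 Estimation methodology

Let $(V_i,Y_i)$, $i=1,\dots,n$, be i.i.d. observations from (1), and fix $\tau\in(0,1)$. Put $\psi_\tau(y)=\tau-1\{y<0\}$ and $\rho_\tau(y)=y\psi_\tau(y)$. For a kernel $K$, let

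$$K_h(u)=K(u/h)/h,\qquad U_{ij}=U_i-U_j,\qquad w_{ij}=\frac{K_h(U_{ij})}{\sum_kK_h(U_{kj})}.$$

Starting from $\tilde\beta^{(0)}$, the algorithm of [14] runs as follows, with ties broken arbitrarily.

**Step 1.** For each $j$, choose $(a_j,b_j)\in\mathbb R^{2q}$ to minimize
$$\sum_iw_{ij}\,\rho_\tau\{Y_i-g(X_i,\tilde\beta^{(t)})-Z_i^T(a_j+b_jU_{ij})\}.$$

**Step 2.** Choose $\tilde\beta^{(t+1)}\in B$ to minimize
$$Q(\beta)=\sum_j\sum_iw_{ij}\,\rho_\tau\{Y_i-g(X_i,\beta)-Z_i^T(a_j+b_jU_{ij})\}.$$

**Step 3.** Repeat, and let $\hat\beta$ be the limit. We also allow any limit point, or any iterate $\tilde\beta^{(t_n)}$ with $t_n/\log n\to\infty$.

The search set $B$ is not specified in [14], where the argument is local. Some restriction is unavoidable, since $g(x,\beta)=x\beta^2$ cannot distinguish $\beta_0$ from $-\beta_0$. Throughout, $B$ is any fixed compact convex neighborhood of $\beta_0$, inside the set $\mathcal B$ of (C6), on which $\beta_0$ is the only minimizer of

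$$L(\beta)=E\big[\rho_\tau\{\varepsilon-g(X,\beta)+g(X,\beta_0)\}-\rho_\tau(\varepsilon)\big].$$

This does not restrict the model, because every small ball centered at $\beta_0$ qualifies; see (9). The proof shows that the minimizers are interior to $B$ with probability tending to one. For linear $g$, convexity therefore also permits $B=\mathbb R^p$.

### 2.2 Theoretical properties

Primes on $g$ denote derivatives in $\beta$. Let $f=f(V)$ be the conditional density of $\varepsilon$ at zero, and put

$$D=g'(X,\beta_0),\qquad \pi_1(u)=E(fZZ^T\mid U=u),\qquad \pi_2(u)=E(fZD^T\mid U=u).$$

Define $M(u)=\pi_2(u)^T\pi_1(u)^{-1}$ and $W=D-M(U)Z$. Then

$$E(fWZ^T\mid U)=0. \tag{2}$$

Set

$$\Lambda=E(fDD^T),\quad \Sigma=E(fWW^T),\quad \Sigma_0=E(WW^T),\quad S_n=\frac1n\sum_iW_i\psi_\tau(\varepsilon_i).$$

By (2), $\Sigma=E(fWD^T)$ and $\Lambda-\Sigma=E\{fM(U)ZZ^TM(U)^T\}\succeq0$.

The first theorem describes one pass of the algorithm.

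**Theorem 2.1.** *Assume (C1)–(C7), that $\Sigma$ is nonsingular, and that $h\asymp n^{-\delta}$ with $\delta\in(1/6,1/4)$. Let $\beta^+$ be any output of Steps 1 and 2 with input $\beta$. Uniformly over $|\beta-\beta_0|\le n^{-9/20}$,*

$$\Lambda(\beta^+-\beta)=S_n-\Sigma(\beta-\beta_0)+o_p(n^{-1/2}+|\beta-\beta_0|).$$

**Theorem 2.2.** *Assume the conditions of Theorem 2.1 and $\tilde\beta^{(0)}-\beta_0=o_p(n^{-9/20})$. There is $\gamma\in(0,1)$ such that, uniformly in $t\ge0$,*

$$\tilde\beta^{(t)}-\beta_0=\Sigma^{-1}S_n+o_p(n^{-1/2}+\gamma^tn^{-9/20}). \tag{3}$$

*Consequently $\hat\beta$ is root-$n$ consistent, and*

$$\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N\big(0,\ \tau(1-\tau)\Sigma^{-1}\Sigma_0\Sigma^{-1}\big). \tag{4}$$

The initial condition covers that of [14], which is $|\tilde\beta^{(0)}-\beta_0|\le C_0n^{-1/2+c_0}$ with $c_0<1/20$.

**Remark 1.** In place of $\Sigma_0$ and $\Sigma$, [14] has $E(\Xi)$ and $E(f\Xi)$, where

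$$\Xi=DD^T-E(DZ^T\mid U)E(ZZ^T\mid U)^{-1}E(ZD^T\mid U).$$

Suppose that $f$ depends only on $U$, as it does when $\varepsilon$ is independent of $V$. Then $f$ cancels from $M$, so $E(WW^T\mid U)=E(\Xi\mid U)$ and (4) is exactly the printed conclusion.

### 2.3 The bandwidth range

The only accuracy we need from the local fits is

$$r=(h\sqrt n\log n)^{-1},\qquad\text{for which}\qquad hr=o(n^{-1/2}).$$

The condition $\delta>1/6$ gives

$$h^2+n^{-9/20}h^{-1/2}=o(r), \tag{5}$$

which makes this accuracy attainable. The condition $\delta<1/4$ gives

$$r=o(h),\qquad \frac{\log^2n}{nh^2}=o(n^{-1/2}), \tag{6}$$

which makes the jump of $\psi_\tau$ harmless. The usual order $n^{-1/5}$ is included.

## 3. VARIABLE SELECTION PROCEDURE

The penalized algorithm of [14] keeps Steps 1 and 3. It replaces Step 2 by the following adaptive LASSO step [15], in which $\hat\beta$ is the unpenalized estimator.

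**Step 2\*.** Choose $\tilde\beta^{(t+1)}\in B$ to minimize
$$Q(\beta)+\lambda_n\sum_{k=1}^p|\beta_k|/\hat\beta_k^2.$$

A coordinate with $\hat\beta_k=0$ is held at zero. Write $\hat\beta^\lambda$ for the final estimator. Suppose that exactly the first $l$ coordinates of $\beta_0$ are nonzero. The subscript $I$ denotes these coordinates, or the corresponding $l\times l$ block, and $II$ denotes the other coordinates.

**Theorem 3.1.** *Assume the conditions of Theorem 2.2, with the initial condition holding for both algorithms. If $\lambda_n\to\infty$ and $\lambda_n/\sqrt n\to0$, then*

(i) $P(\hat\beta^\lambda_{II}=0)\to1$;

(ii) $\sqrt n(\hat\beta_I^\lambda-\beta_{0I})\xrightarrow{d}N\big(0,\ \tau(1-\tau)\Sigma_I^{-1}\Sigma_{0I}\Sigma_I^{-1}\big)$.

**Remark 2.** The proof allows $\lambda_n$ to be random and to vary between iterations, provided both limits hold in probability uniformly over the iterations. We do not claim that a particular tuning rule has this property.

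## 4. TWO EXAMPLES

In both examples $p=q=1$, $Z=1$ and $g(x,\beta)=x\beta$. The variables $U$ and $X$ are independent and uniform on $[0,1]$ and $\{0,1\}$, respectively. All the conditions listed in [14] hold.

**Example 1 (the covariance).** Let $\alpha=0$ and $\varepsilon=\varepsilon_0/(1+X)$, where $\varepsilon_0$ is uniform on $[-\tau,1-\tau]$ and independent of $V$. Then (C7) holds with $f=1+X$, and

$$M=2/3,\qquad \Sigma=1/3,\qquad \Sigma_0=5/18.$$

By Theorem 2.2 the limiting variance is $\frac52\tau(1-\tau)$. On the other hand, $\Xi=X-1/4$, $E\Xi=1/4$ and $E(f\Xi)=5/8$. The printed formula therefore gives $\frac{16}{25}\tau(1-\tau)$.

**Example 2 (the density).** Let $\alpha(u)=u^2$ and $h=n^{-1/5}$. Let $\varepsilon$ have a bounded continuous conditional density with

$$P(\varepsilon\le y\mid V)=\tau+y+X|y|^{6/5}$$

near zero. Then the iterates cannot converge to a root-$n$ consistent limit, as we verify at the end of the Appendix. Thus (C7) cannot be replaced by continuity of the density.

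## 5. CONCLUSION

Under the conditions of [14], made precise as above and supplemented by (C7), both limit theorems follow from the single identity (13). The local fits enter only through a crude bound and their subgradient equations. The argument also gives the correct covariance under heteroscedasticity, and (3) shows that a sufficiently large multiple of $\log n$ iterations is enough.

## APPENDIX

Conditions (C1)–(C6) are those of [14], with unused parts omitted and the support of $U$ taken to be an interval. We write $|\cdot|$ for the Euclidean norm of a vector or matrix.

**(C1)** $K$ is a symmetric Lipschitz probability density with compact support. After rescaling $h$, we take the support inside $[-1,1]$.

**(C2)** $U$ takes values in a compact interval $\mathcal U$, on which its density $f_U$ is Lipschitz and positive.

**(C3)** $Z$ is bounded, $\pi_1$ is positive definite, and $\pi_1^{-1}$ and $\pi_2$ are Lipschitz on $\mathcal U$.

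**(C4)** $\alpha$ is twice continuously differentiable on $\mathcal U$.

**(C5)** Each $g(x,\cdot)$ is twice continuously differentiable, and $E|D|^2<\infty$.

**(C6)** On an open set $\mathcal B\ni\beta_0$, the norm and the Lipschitz constant of $g''(x,\cdot)$ are at most $H(x)$, where $EH(X)^2<\infty$.

**(C7)** There are constants $C,y_0>0$ such that, almost surely,
$$|P(\varepsilon\le y\mid V)-\tau-fy|\le Cy^2\qquad\text{for }|y|\le y_0.$$

Condition (C7) holds if the conditional density is Lipschitz near zero, uniformly in $V$. Conditions of this kind are assumed in [2, 8, 12].

**Notation and first consequences.** The constant $C$ may change from line to line, and "w.h.p." means with probability tending to one. By (C3), $M$ is bounded and Lipschitz. By (C5) and (C6), there is $G=G(X)\ge1$ with $EG^2<\infty$ that bounds $|g'|$, $|g''|$ and the Lipschitz constant of $g''$ on $B$. With $d=\beta-\beta_0$, it follows that

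$$m_i(\beta):=g(X_i,\beta)-g(X_i,\beta_0)=D_i^Td+O(G_i|d|^2),\qquad |m_i(\beta)|\le G_i|d|. \tag{7}$$

Taking $y=y_0$ in (C7) shows that $f$ is bounded. Hence, for all real $y$,

$$|P(\varepsilon<y\mid V)-\tau-fy|\le C|y|(|y|\wedge1),\qquad P(|\varepsilon|\le|y|\mid V)\le C|y|. \tag{8}$$

In particular, $\psi_i=\psi_\tau(\varepsilon_i)$ has conditional mean zero and conditional variance $\tau(1-\tau)$. By (7), (8) and dominated convergence,

$$L(\beta)=E\int_0^{m(\beta)}\{P(\varepsilon<y\mid V)-\tau\}\,dy=\tfrac12d^T\Lambda d+o(|d|^2). \tag{9}$$

Since $\Lambda\succeq\Sigma\succ0$, every small ball about $\beta_0$ can serve as $B$.

Only pairs with $w_{ij}>0$ are considered, so $|U_{ij}|\le h$. Put

$$A_{ij}=\begin{pmatrix}Z_i\\ Z_iU_{ij}/h\end{pmatrix},\qquad \theta_j=\begin{pmatrix}a_j-\alpha(U_j)\\ h\{b_j-\alpha'(U_j)\}\end{pmatrix},$$

and $e_{ij}=\alpha(U_j)+\alpha'(U_j)U_{ij}-\alpha(U_i)=O(h^2)$. The residual at $(\beta,\theta_j)$ is $\varepsilon_i-\Delta_{ij}$, where

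$$\Delta_{ij}=m_i(\beta)+A_{ij}^T\theta_j+Z_i^Te_{ij}.$$

By (5) and (7),

$$|\Delta_{ij}|\le C(r+G_i|d|)\qquad\text{whenever }|\theta_j|\le r. \tag{10}$$

A *sign* $s_{ij}$ is any subgradient of $\rho_\tau$ at this residual. It equals $\psi_\tau(\varepsilon_i-\Delta_{ij})$ unless the residual is zero, when it may be any point of $[\tau-1,\tau]$. Define

$$R_{ij}=s_{ij}-\psi_i+f_i\Delta_{ij}.$$

For any array $x_{ij}$, write

$$\langle x\rangle_j=\sum_iw_{ij}x_{ij},\qquad \langle x\rangle=\frac1n\sum_j\langle x\rangle_j.$$

Inside brackets, a suppressed single index is $i$. Finally, let $\omega_i=\sum_jw_{ij}$.

We use Hoeffding's inequality [6] in the following form: if the $\xi_i$ are independent and $|\xi_i|\le u_i$, then
$$P\Big\{\Big|\sum_i(\xi_i-E\xi_i)\Big|>y\Big\}\le2\exp\Big(-y^2\Big/2\sum_iu_i^2\Big).$$

The four lemmas assume the conditions of Theorem 2.1. The first collects routine facts about the weights.

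**Lemma 1.** *W.h.p., for all $i$ and $j$,*

$$w_{ij}\le\frac C{nh},\qquad \omega_i\le C,\qquad \langle fAA^T\rangle_j\succeq C^{-1}\mathrm{Id},\qquad |\langle A\psi\rangle_j|\le\frac{\log n}{\sqrt{nh}}.$$

*If $\phi_i=\phi(V_i,\varepsilon_i)$ is integrable, then $n^{-1}\sum_i|\omega_i-1||\phi_i|=o_p(1)$, and hence $\langle\phi\rangle\xrightarrow{p}E\phi$.*

*Proof.* Let $\hat p_j=n^{-1}\sum_iK_h(U_{ij})$. Given $V_j$, both $\hat p_j$ and $\hat p_j\langle fAA^T\rangle_j$ are averages of independent terms bounded by $C/h$. By Hoeffding's inequality and a union bound, they are within $o_p(1)$, uniformly in $j$, of

$$\int K(v)f_U(U_j+hv)\,dv\quad\text{and}\quad\int K(v)f_U(U_j+hv)\begin{pmatrix}1&v\\v&v^2\end{pmatrix}\otimes\pi_1(U_j+hv)\,dv.$$

The range $\{v:U_j+hv\in\mathcal U\}$ contains $[0,1]$ or $[-1,0]$. So the first integral and the eigenvalues of the second lie in $[C^{-1},C]$. This gives the first and third bounds. The fourth follows from Hoeffding's inequality given the covariates, because $\sum_iw_{ij}^2\le C/(nh)$.

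By symmetry of $K$, $\omega_i=\sum_jw_{ji}\,\hat p_i/\hat p_j$ is a weighted mean of the ratios $\hat p_i/\hat p_j$ with $|U_{ij}|\le h$. It is therefore bounded w.h.p., and it is uniformly $1+o_p(1)$ for $U_i$ farther than $2h$ from the endpoints of $\mathcal U$. The other indices contribute $o(1)$ to the mean of $n^{-1}\sum_i|\phi_i|$. ∎

The next lemma allows a sign to be replaced by $\psi-f\Delta$.

**Lemma 2.** *Let $c_{ij}$ be real functions of the covariates with $|c_{ij}|\le1/h$. W.h.p., for all $j$, all $\beta\in B$, all $|\theta_j|\le1$ and all signs,*

$$|\langle cR\rangle_j|\le C\big\langle|c\Delta|\{h|c|+(|\Delta|\wedge1)\}\big\rangle_j+o(n^{-1/2}).$$

*Proof.* Condition on the covariates. We may assume $w_{ij}\le C_1/(nh)$ and $\max_iG_i\le\sqrt n$. Put $\kappa=nh^2/C_1$, so that $\kappa w_{ij}\le h$.

Fix $j$ and real numbers $y_i$, and let $\xi_i=\psi_\tau(\varepsilon_i-y_i)-\psi_i$. By (8),

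$$|E\xi_i+f_iy_i|\le C|y_i|(|y_i|\wedge1),\qquad E\xi_i^2\le C|y_i|.$$

We have $|\kappa w_{ij}c_{ij}\xi_i|\le1$, and $e^x\le1+x+x^2$ on $[-1,1]$. Independence gives

$$E\exp(\kappa\langle c\xi\rangle_j)\le\exp\big(\kappa\langle cE\xi+hc^2E\xi^2\rangle_j\big).$$

By Markov's inequality, except with probability at most $e^{-\log^2n}$,

$$\langle c(\xi+fy)\rangle_j\le C\big\langle|cy|\{h|c|+(|y|\wedge1)\}\big\rangle_j+\kappa^{-1}\log^2n. \tag{11}$$

The last term is $o(n^{-1/2})$ by (6).

Take an $n^{-3}$-net of $B\times\{|\theta|\le1\}$ with polynomially many points. W.h.p., (11) holds for every $j$ and every net point with $y_i=\Delta^*_{ij}-n^{-2}\operatorname{sgn}c_{ij}$, where $\Delta^*_{ij}$ is evaluated at the net point.

For an arbitrary $(\beta,\theta_j)$, the nearest net point has $|\Delta_{ij}-\Delta^*_{ij}|<n^{-2}$. Monotonicity of subgradients then gives $c_{ij}(s_{ij}-\psi_i)\le c_{ij}\xi_i$. Replacing each explicit $y_i$ in (11) by $\Delta_{ij}$ costs $O(n^{-2}/h)$. This proves the upper bound on $\langle cR\rangle_j$. Apply it to $-c$ for the lower bound. ∎

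**Lemma 3.** *W.h.p., for every input with $|d|\le n^{-9/20}$ and every $j$, all minimizers in Step 1 satisfy $|\theta_j|\le r$.*

*Proof.* By Lemma 1, $\langle G\rangle_j^2\le\langle G^2\rangle_j\le C/h$ w.h.p. Hence $|d|\langle G\rangle_j=o(r)$ by (5). On the sphere $|\theta_j|=r$, Lemma 2 and (10) give

$$|\langle AR\rangle_j|\le C(hr+r^2+|d|\langle G\rangle_j)+o(n^{-1/2})=o(r).$$

Also $\langle A\psi\rangle_j=o(r)$ and $e_{ij}=o(r)$. Thus, uniformly on that sphere, the subgradients of the convex local criterion satisfy

$$-\langle As\rangle_j=\langle fAA^T\rangle_j\theta_j+o(r).$$

By Lemma 1 their inner product with $\theta_j$ is positive. The criterion therefore increases strictly along every ray beyond the sphere. ∎

**Lemma 4.** *Let $c_{ij}$ be functions of the covariates with $|c_{ij}|\le CG_i$, and let $\eta_n\to0$. Uniformly over $|d|\le\eta_n$, $\max_j|\theta_j|\le r$ and all signs,*

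$$\langle cs\rangle=\langle c(\psi-f\Delta)\rangle+o_p(n^{-1/2}+|d|).$$

*Proof.* We may take $c_{ij}$ real with $|c_{ij}|\le G_i$. Put $z=n^{-1/2}+|d|$. By Lemma 2, (10) and $r\le h$, the terms with $hG_i\le1$ contribute to $|\langle cR\rangle|$ at most

$$Cr(h+|d|)\langle G^2\rangle+C|d|\big\langle G^2\min\{1,(h+\eta_n)G\}\big\rangle+o(n^{-1/2}).$$

This is $o_p(z)$, by $hr=o(n^{-1/2})$, $\omega_i\le C$ and dominated convergence. For bounded $G$ the proof ends here.

If $hG_i>1$, then $r\le G_in^{-1/2}$, so $|\Delta_{ij}|\le C_2G_iz$. Since $|s_{ij}-\psi_i|\le1\{|\varepsilon_i|\le|\Delta_{ij}|\}$, these terms contribute at most $CN(z)+zO_p(\nu)$, where

$$N(z)=\frac1n\sum_iG_i1\{hG_i>1,\ |\varepsilon_i|\le C_2G_iz\},\qquad \nu=E[G^21\{hG>1\}]\to0.$$

For fixed $z$ we have $EN(z)\le C\nu z$ and $\operatorname{Var}N(z)\le\nu/n$. With $z_k=2^kn^{-1/2}$, this yields

$$E\sup_{k\ge0}N(z_k)/z_k\le C\nu+\sum_{k\ge0}2^{-k}\sqrt\nu\to0.$$

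As $N$ is nondecreasing, $N(z)=o_p(z)$ uniformly in $z\ge n^{-1/2}$. ∎

**Proof of Theorem 2.1.** All statements are uniform over the inputs $|d|\le n^{-9/20}$. Let $\theta_j$ be the local fits at $\beta$, and put $d^+=\beta^+-\beta_0$. By Lemma 3, for $b\in B$,

$$n^{-1}Q(b)-\langle\rho_\tau(\varepsilon)\rangle=\langle\rho_\tau(\varepsilon-m(b))-\rho_\tau(\varepsilon)\rangle+O(r).$$

The average on the right tends in probability to $L(b)$ by Lemma 1. It is Lipschitz in $b$ with constant $\langle G\rangle=O_p(1)$, so the convergence is uniform on $B$. Since $\beta_0$ is the only minimizer of $L$, there is $\eta_n\to0$ such that $|d^+|\le\eta_n$ w.h.p. In particular, $\beta^+$ is interior to $B$.

The first-order conditions of the two steps provide signs $s$ at $(\beta,\theta)$ and signs $s^+$ at $(\beta^+,\theta)$ with

$$\langle Zs\rangle_j=0\ \text{ for every }j,\qquad \langle g'(X,\beta^+)s^+\rangle=0. \tag{12}$$

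To obtain the second equation, replace each $g(X_i,\cdot)$ by its tangent at $\beta^+$. This makes the criterion convex and preserves its directional derivatives at $\beta^+$, so zero is a subgradient there.

Write $\approx$ for equality up to $o_p(n^{-1/2}+|d|+|d^+|)$. Using only the first equation in (12), we show that for any $|d^+|\le\eta_n$ and any signs $s^+$,

$$\boxed{\ \langle g'(X,\beta^+)s^+\rangle\approx S_n-\Sigma d-\Lambda(d^+-d).\ } \tag{13}$$

Lemmas 4 and 1 give $\langle g''(X,\beta_0)s^+\rangle=o_p(1)$. By Taylor's formula, the left side of (13) is therefore $\approx\langle Ds^+\rangle$. Put

$$\widetilde W_{ij}=D_i-M(U_j)Z_i=W_i+O(h).$$

By (12), $\langle(D-\widetilde W)s\rangle=n^{-1}\sum_jM(U_j)\langle Zs\rangle_j=0$. Subtract this from $\langle Ds^+\rangle$ and apply Lemma 4 to both averages. The result is

$$\begin{aligned}\langle Ds^+\rangle\approx{}&\langle\widetilde W\psi\rangle-\langle f\widetilde Wm(\beta)\rangle-\langle fD\{m(\beta^+)-m(\beta)\}\rangle\\&-\langle f\widetilde W(A^T\theta_j+Z^Te)\rangle.\end{aligned} \tag{14}$$

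The first average differs from $S_n$ by $n^{-1}\sum_i\psi_i\{(\omega_i-1)W_i+O(h)\}$. The coefficients depend only on the covariates. By Lemma 1 this difference has conditional second moment $o_p(1/n)$, so it is $\approx0$. By (7) and Lemma 1, the second and third averages are $\approx\Sigma d$ and $\approx\Lambda(d^+-d)$.

In the last average, replacing $\widetilde W$ by $W$ costs $O(hr)$. By (2), the matrices $T_i=f_iW_iZ_i^T$ are independent and centered given $U_1,\dots,U_n$. For uniformly bounded real functions $v_{ij}$ of $U_1,\dots,U_n$, we thus have, w.h.p.,

$$E\Big(\frac1n\sum_j|\langle Tv\rangle_j|^2\ \Big|\ U_1,\dots,U_n\Big)\le\frac C{nh}\big\langle E(|T|^2\mid U)\big\rangle.$$

It follows that $n^{-1}\sum_j|\langle Tv\rangle_j|=O_p((nh)^{-1/2})=o_p(h)$. Take for $v_{ij}$ the values $1$, $U_{ij}/h$ and the coordinates of $e_{ij}/r$. Since $|\theta_j|\le r$, the last average in (14) is $O_p(hr)=o_p(n^{-1/2})$, however the $\theta_j$ depend on the data. This proves (13).

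The second equation in (12) now gives $\Lambda(d^+-d)\approx S_n-\Sigma d$. Since $\Lambda$ is invertible and $S_n=O_p(n^{-1/2})$, we get $|d^+|=O_p(n^{-1/2}+|d|)$. So $|d^+|$ can be dropped from the remainder. ∎

**Proof of Theorem 2.2.** Put $x_t=\tilde\beta^{(t)}-\beta_0-\Sigma^{-1}S_n$. As long as $|\tilde\beta^{(t)}-\beta_0|\le n^{-9/20}$, Theorem 2.1 gives

$$x_{t+1}=(\mathrm{Id}-\Lambda^{-1}\Sigma)x_t+o_p(n^{-1/2}+|x_t|),$$

uniformly in $t$. Since $0\prec\Sigma\preceq\Lambda$, the matrix $\mathrm{Id}-\Lambda^{-1}\Sigma$ is a strict contraction for the norm $\|x\|=(x^T\Lambda x)^{1/2}$. Fix $\gamma<1$ larger than its operator norm. Then w.h.p. $\|x_{t+1}\|\le\gamma\|x_t\|+\zeta_n$, where $\zeta_n=o_p(n^{-1/2})$ does not depend on $t$. By induction,

$$\|x_t\|\le\gamma^t\|x_0\|+\zeta_n/(1-\gamma).$$

This bound and $S_n$ are both $o_p(n^{-9/20})$. So w.h.p. every iterate stays in the required ball, and the induction continues. This proves (3). Hence $\hat\beta-\beta_0=\Sigma^{-1}S_n+o_p(n^{-1/2})$, and the central limit theorem gives (4). ∎

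**Proof of Theorem 3.1.** Put $\mu_k=\lambda_n/(n\hat\beta_k^2)$. By Theorem 2.2,

$$\mu_k=o_p(n^{-1/2})\quad(k\le l),\qquad \mu_k\xrightarrow{p}\infty\quad(k>l).$$

Consider one pass from an input with $|d|\le n^{-9/20}$. The penalty is nonnegative, and it is $o_p(n)$ at $\beta_0$. The consistency argument in the proof of Theorem 2.1 therefore still gives $|d^+|\le\eta_n$ w.h.p., for some $\eta_n\to0$. Step 1 is unchanged, so (13) holds.

For the coordinates not held at zero, the first-order condition of Step 2\* provides signs $s^+$ with

$$|\langle g_k'(X,\beta^+)s^+\rangle|\le\mu_k,\qquad\text{with equality if }\beta_k^+\ne0.$$

The left side is at most $\langle G\rangle=O_p(1)$. Hence w.h.p. $\beta^+_{II}=0$ for all these inputs. The first $l$ rows of (13) become

$$\Lambda_Id_I^+\approx S_{nI}+\{(\Lambda-\Sigma)d\}_I.$$

In particular, the first iterate is within $o_p(n^{-9/20})$ of $\beta_0$ and has its $II$ coordinates equal to zero. For inputs with $d_{II}=0$, the last display reads

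$$\Lambda_I(d_I^+-d_I)\approx S_{nI}-\Sigma_Id_I.$$

The induction in the proof of Theorem 2.2 now applies to this block, starting from $t=1$. It gives (i) and $\hat\beta_I^\lambda-\beta_{0I}=\Sigma_I^{-1}S_{nI}+o_p(n^{-1/2})$, which implies (ii). ∎

**Verification of Example 2.** Here $G$ is bounded, $f=1$ and $\widetilde W=W=X-1/2$. Let $J_i(y)=P(\varepsilon_i\le y\mid V_i)-\tau$. This function is Lipschitz, and $J_i(y)=y+o(|y|)$ at zero.

Replace $f_i\Delta_{ij}$ by $J_i(\Delta_{ij})$ in the definition of $R_{ij}$ and in Lemma 4. The proof of Lemma 2 still applies, because $E\xi_i=-J_i(y_i)$ exactly. Lemma 3 acquires only another $o(r)$ term, and the bounded case of Lemma 4 is unchanged.

If the iterates had a root-$n$ consistent limit, we could choose consecutive iterates with $d,d^+=O_p(n^{-1/2})$. The subtraction leading to (14) would give

$$0=\langle W\psi\rangle-\langle WJ(\Delta)\rangle+O_p(n^{-1/2}).$$

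The estimates following (14) show that $\langle W\psi\rangle$ and $\langle W\Delta\rangle$ are $O_p(n^{-1/2})$. Since $WX=X/2$, it would follow that $\langle X|\Delta|^{6/5}\rangle=O_p(n^{-1/2})$.

When $X_i=1$, however, $\Delta_{ij}$ is a quadratic polynomial in $v=U_{ij}/h$ with leading coefficient $-h^2$. Let $\ell_j\ge h^2$ be the norm of its coefficient vector, so that $X_i|\Delta_{ij}|\le C\ell_j$. The argument of Lemma 1, applied to $X(1,v,v^2)^T$, gives $\langle X\Delta^2\rangle_j\ge C^{-1}\ell_j^2$ for all $j$ w.h.p. Therefore

$$\langle X|\Delta|^{6/5}\rangle\ge C^{-1}h^{12/5}=C^{-1}n^{-12/25},$$

which is a contradiction. ∎
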